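# Lower bounds for bounded clique partitioning with few node types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study partitions of a node-weighted interval graph into cliques of size at most $B$, where a clique costs its largest weight and the total cost is minimized. For proper interval graphs with $n$ nodes and $w$ distinct weights, Correa and Megow gave an $O(n^{2w+1})$ algorithm and derived a polynomial-time approximation scheme. We establish limits on improving these results. On general interval graphs, the problem is NP-hard already for two weights and every fixed $B\ge3$. On proper interval graphs, with $B$ part of the input and $w\ge 3$ fixed, it can be solved in time $O(n^{w+1})$, but not in time $O(n^{w-1-\delta})$ for any $\delta>0$ unless the Strong Exponential Time Hypothesis fails. When both $B$ and $w$ are unrestricted, it has no efficient approximation scheme on proper interval graphs unless FPT = W[1].

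*Keywords:* Partition into cliques, Interval graphs, Batch scheduling, Node types, Conditional lower bounds

## 1. Introduction

An instance of $\mathrm{PCliq}(G,f,B)$ consists of a graph $G$ on $n$ nodes, a cost function $f$ on node sets, and a capacity $B$. A solution divides the nodes into cliques with at most $B$ nodes each, and the sum of their costs is to be minimized. We focus on the *max-function*, which charges a clique its largest node weight. For interval graphs this models a batch machine: jobs may share a batch if their intervals intersect, and a batch lasts as long as its longest job [2]. Throughout, interval graphs are given by their intervals.

For the max-function on interval graphs, three cases have long been known to be polynomial: $B=2$ by matching, $B=\infty$ [2,4], and equal weights [2,3]. Nonner [5] proved NP-hardness for constant capacity and gave a polynomial-time approximation scheme (PTAS) for that case. His hardness statement places no bound on the number of distinct weights.

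Correa and Megow [1] found a fourth tractable case. They say that two nodes have the same *type* if they are interchangeable under $f$; for the max-function, the types are the distinct weights. On *proper* interval graphs with $w$ types, their dynamic program takes time $O(n^{2w+1})$ [1, Theorem 15]. It applies to all value-monotone submodular costs, a class that includes the max-function. For the max-function it also yields a PTAS for arbitrary $B$ and $w$ [1, Corollary 18]. They note that their construction becomes much slower on general interval graphs.

This suggests three questions. Does a constant number of types make general interval graphs tractable? Must the exponent grow with $w$ on proper interval graphs? Can the PTAS be made *efficient*, that is, run in time $h(\varepsilon)n^{O(1)}$ for a computable $h$? We know of no earlier answer to any of them.

**Our results.** On interval graphs, $\mathrm{PCliq}(G,\max,B)$ is NP-hard for every fixed $B\ge3$ and every fixed pair of distinct positive weights (Theorem 2). This strengthens Nonner's theorem. It is best possible in the capacity and in the number of weights, unless P = NP. Two types are also hard for the probabilistic cost function (Corollary 5).

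On proper interval graphs, with $B$ part of the input, we determine the best exponent for the max-function up to an additive 2, assuming the Strong Exponential Time Hypothesis (SETH). For every fixed $w\ge3$ it lies between $w-1$ and $w+1$ (Theorems 6 and 9). The same reduction excludes an efficient PTAS unless FPT = W[1] (Theorem 10). All these lower bounds carry over to the class of value-monotone submodular costs.

**Outline.** Section 2 introduces the problems from which we reduce. Section 3 treats interval graphs and Section 4 treats proper interval graphs.

## 2. Two auxiliary problems

### 2.1. Ordered satisfiability

An instance of *ordered satisfiability* has Boolean variables $x_1,\dots,x_\nu$, some with prescribed values. It also has two non-decreasing sequences $p_1,\dots,p_{2m}$ and $q_1,\dots,q_{2m}$ in $\{1,\dots,\nu\}$ with $p_i\le q_i$ for all $i$. Put
$$D_i=\neg x_{p_i}\vee x_{q_i}.$$
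The question is whether some assignment respects the prescribed values and satisfies the clauses $D_{2j-1}\vee D_{2j}$ for $j=1,\dots,m$.

We use a theorem of de Berg and Khosravi [6]: satisfiability is NP-complete for formulas with at most three literals per clause that are given with a crossing-free drawing of the following kind. Variables are disjoint segments on the horizontal axis. Clauses are horizontal segments, joined to their variables by vertical legs. Clauses above the axis have only positive literals, and clauses below it have only negative literals.

We read such a drawing row by row, as in the queue layouts of Heath and Rosenberg [7].

**Proposition 1.** *Ordered satisfiability is NP-hard.*

**Proof.** The middle row consists of the original variables, from left to right. We build further rows on both sides. Each new variable $z$ has parents $y,y'$ in the preceding row, possibly with $y=y'$. Listing the parents along a new row will always give a non-decreasing sequence in the preceding row.

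Above the axis we impose $z\Rightarrow y\vee y'$. The first row has one variable per leg, whose parent is the variable at the foot of that leg. We then process the positive clauses by increasing height. The legs of the current clause are consecutive among the legs of unprocessed clauses, since any other such leg between them would meet the clause segment. Using two new rows, we merge their at most three variables into one, while copying the variables of the other unprocessed legs. The merged variable is prescribed to be true and is not copied further.

A true variable must have a true parent, so these constraints force all positive clauses to hold. Conversely, if those clauses hold, set each new variable to the disjunction of its parents.

Below the axis we proceed symmetrically, imposing $y\wedge y'\Rightarrow z$ and prescribing the merged variables to be false. This encodes the negative clauses.

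Number all variables from the top row to the bottom row, and from left to right within rows. Every constraint is a clause with its negative literals in one row and its positive literals in the next. Repeat literals so that it has two of each sign. Listing the constraints from top to bottom and from left to right gives the required sequences. □

### 2.2. Vector selection

In *vector selection* we are given $d\ge2$ lists of vectors
$$g^j(1),\dots,g^j(N)\in\{0,\dots,R\}^m\qquad(j=1,\dots,d),$$
with $m,R\ge1$, and a target $t\in\{0,\dots,dR\}^m$. The question is whether there are indices $\theta_1,\dots,\theta_d$ such that $\sum_j g^j(\theta_j)\ge t$ in every coordinate. We give the standard reductions to this problem in Section 4.3.

## 3. Interval graphs

**Theorem 2.** *Fix an integer $B\ge3$ and rationals $0<\lambda<\mu$. Then $\mathrm{PCliq}(G,\max,B)$ is NP-hard on interval graphs whose node weights all belong to $\{\lambda,\mu\}$.*

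Nodes of weight $\lambda$ are *light* and nodes of weight $\mu$ are *heavy*. A clique is heavy if it contains a heavy node, and light otherwise.

In the reduction, short intervals fix the cliques up to a few local choices. Two nested families of long intervals, one heavy and one light, compete for the remaining room. Hall's condition for accommodating them will express the clauses.

### 3.1. Construction

Take an instance of ordered satisfiability. An *anchor* is a set of $B-2$ nodes with the same interval and the same weight. Single points count as intervals.

The gadget of variable $x_i$ has a light anchor at the point $2i-1$, a light anchor at $2i$, and a heavy *selector* node $[2i-1,2i]$. If $x_i$ is prescribed to be true or false, the selector shrinks to the point $2i-1$ or $2i$, respectively.

The gadget of clause $j$ uses the points $\langle j,r\rangle=-5j-r$ for $r=0,\dots,4$. It consists of

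- a heavy anchor at $\langle j,0\rangle$;
- a heavy anchor $[\langle j,2\rangle,\langle j,1\rangle]$, called *movable*;
- light anchors at $\langle j,3\rangle$ and at $\langle j,4\rangle$;
- a heavy selector node $[\langle j,4\rangle,\langle j,3\rangle]$;
- a heavy *link* node $[\langle j,3\rangle,\langle j,2\rangle]$.

For $j=1,\dots,m$ define
$$
\begin{aligned}
Y_{2j-1}&=[\langle j,1\rangle,\ 2q_{2j-1}-1], & Y_{2j}&=[\langle j,4\rangle,\ 2q_{2j}-1],\\
X_{2j-1}&=[\langle j,0\rangle,\ 2p_{2j-1}-1], & X_{2j}&=[\langle j,3\rangle,\ 2p_{2j}-1].
\end{aligned}
$$
Then $Y_1\subseteq\dots\subseteq Y_{2m}$ and $X_1\subseteq\dots\subseteq X_{2m}$. Let $e_i=1$ for even $i$ and $e_i=0$ for odd $i$. Put $a_0=b_0=0$ and
$$a_i=i+(q_i-1),\qquad b_i=2i-e_i+2(p_i-1)\qquad(1\le i\le 2m).$$
Both sequences increase. The *long nodes* are $a_i-a_{i-1}$ heavy copies of $Y_i$ and $b_i-b_{i-1}$ light copies of $X_i$, for each $i$. The construction takes polynomial time.

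### 3.2. Analysis

The anchors occupy $\kappa=2\nu+4m$ pairwise disjoint intervals. The heavy anchors and the selectors occupy $\eta=\nu+3m$ pairwise disjoint intervals. Hence every solution has at least $\kappa$ cliques, of which at least $\eta$ are heavy. Call a solution *tight* if both bounds are attained. Every solution costs at least
$$\lambda\kappa+(\mu-\lambda)\eta, \tag{1}$$
with equality exactly when it is tight.

Consider a tight solution. Each clique contains exactly one whole anchor, and the heavy cliques are exactly those containing a heavy anchor or a selector. Locate each clique at an integer point common to its intervals, and then remove the long nodes. A clique with $b$ remaining nodes offers $B-b$ *slots* at its location. These slots are heavy or light according to the clique.

A variable gadget has two possible states. In state *true*, its selector is at $2i-1$, giving one heavy slot at $2i-1$ and two light slots at $2i$. In state *false*, the two locations exchange roles. A prescribed variable has only its prescribed state.

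For a clause gadget we define two states by their slots.

| State | $\langle j,0\rangle$ | $\langle j,1\rangle$ | $\langle j,2\rangle$ | $\langle j,3\rangle$ | $\langle j,4\rangle$ |
|---|---|---|---|---|---|
| I | 2 heavy | none | 1 heavy | 2 light | 1 heavy |
| II | 2 heavy | 2 heavy | none | none | 2 light |

Given states for all gadgets, a *placement* assigns the long nodes to distinct slots within their intervals, with heavy nodes assigned only to heavy slots.

**Lemma 3.** *A tight solution exists if and only if some choice of states admits a placement.*

**Proof.** Consider clause gadget $j$ in a tight solution. If its selector is at $\langle j,4\rangle$, the clique at $\langle j,3\rangle$ is light. The link must then join the movable anchor at $\langle j,2\rangle$, which gives state I.

Suppose instead that the selector is at $\langle j,3\rangle$. If the movable anchor is at $\langle j,1\rangle$, the link joins the selector, which gives state II. If the movable anchor is at $\langle j,2\rangle$, the slots are those of state II, except that the two slots at $\langle j,1\rangle$ now lie in $\{\langle j,2\rangle,\langle j,3\rangle\}$. Every long interval containing either of these points also contains $\langle j,1\rangle$. We may therefore use state II in this case as well.

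Conversely, each state is realized by the arrangement just described, and any placement extends these arrangements to a tight solution. □

**Lemma 4.** *A choice of states admits a placement if and only if $D_{2j-1}$ is true for every clause gadget $j$ in state I, and $D_{2j}$ is true for every clause gadget $j$ in state II.*

**Proof.** Put $X_0=Y_0=\emptyset$. Let $\sigma(i,k)$ count the slots that are heavy and lie in $Y_i$, or that lie in $X_k$. Since both families are nested, Hall's theorem shows that a placement exists exactly when
$$\sigma(i,k)\ge a_i+b_k\qquad(0\le i,k\le2m). \tag{2}$$

Let $i,k\ge1$, and write $[\cdot]$ for the truth value of a literal. In the variable gadgets, $Y_i$ contains $q_i-1+[x_{q_i}]$ heavy slots and $X_k$ contains $2(p_k-1)+2[\neg x_{p_k}]$ light slots. Let $s(i,k)$ be the contribution of the clause gadgets to $\sigma(i,k)$, minus $i+2k-e_k$. Then
$$\sigma(i,k)-a_i-b_k\ \ge\ s(i,k)+[x_{q_i}]+2[\neg x_{p_k}]. \tag{3}$$
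For $i=k$ this is an equality, because $p_i\le q_i$.

Put $j=\lceil i/2\rceil$ and $l=\lceil k/2\rceil$, so that
$$i=2j-1+e_i,\qquad 2k-e_k=4l-2+e_k.$$
Every clause gadget has four heavy and two light slots. Within the clause gadgets, therefore,

- $Y_i$ contains at least $4j-2+2e_i$ heavy slots;
- $X_k$ contains at least $2l-2$ light slots, and at least $6l-4+2e_k$ slots in total.

Since $4j-2+2e_i\ge i$ and $6l-4+2e_k\ge 2k-e_k$, these counts prove (2) when one of its two indices is zero. They also give
$$
\begin{aligned}
s(i,k)&\ge2(j-l)-1+e_i-e_k\ge0 &&\text{if } j>l,\\
s(i,k)&\ge2(l-j)-1+e_k-e_i\ge0 &&\text{if } l>j.
\end{aligned}
$$

If $j=l$, all $6(j-1)$ slots of the earlier clause gadgets are counted. Reading off the remaining slots from the two states gives these values of $s(i,k)$.

| $(e_i,e_k)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| State I | $-1$ | $0$ | $1$ | $1$ |
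| State II | $1$ | $0$ | $0$ | $-1$ |

Thus (2) can fail only for $i=k=2j-1$ in state I, or for $i=k=2j$ in state II. In these cases, equality in (3) shows that (2) holds exactly when $D_i$ is true. □

**Proof of Theorem 2.** By Lemmas 3 and 4, the bound (1) is attained exactly when the ordered formula is satisfiable. Apply Proposition 1. □

The *probabilistic cost function* is $f(S)=1-\prod_{v\in S}\pi(v)$, where the numbers $\pi(v)\in[0,1]$ are part of the input. It is also value-monotone submodular [1].

**Corollary 5.** *For every fixed $B\ge3$, the problem with probabilistic cost is NP-hard on interval graphs with two node types.*

**Proof.** Every choice of states offers $3\nu+6m$ slots, which exceeds the number $a_{2m}+b_{2m}$ of long nodes. Add light nodes adjacent to all nodes until $n=B\kappa$. This does not affect the existence of a tight solution.

Set $\pi=0$ on heavy nodes and $\pi=\rho:=1/(\kappa+1)$ on light nodes. A solution with more than $\kappa$ cliques costs at least $(\kappa+1)(1-\rho)=\kappa$. In a solution with exactly $\kappa$ cliques, all cliques are full. If $\ell$ of them are light, the cost is $\kappa-\ell\rho^B$. Hence cost at most $\kappa-(\kappa-\eta)\rho^B$ is achievable exactly when a tight solution exists. □

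## 4. Proper interval graphs

In this section $B$ is part of the input, and we may assume $B\le n$.

### 4.1. A faster dynamic program

We use the exchange argument of [1, Lemma 14], but build each clique in small steps.

**Theorem 6.** *For every fixed $w$, $\mathrm{PCliq}(G,\max,B)$ on proper interval graphs with $w$ distinct weights can be solved in time $O(n^{w+1})$.*

**Proof.** Sort the nodes by left endpoint. Two adjacent nodes, together with all nodes between them, form a clique. In particular, the first node $u$ and its neighbors form a clique.

Let $K$ be the clique of $u$ in an optimal solution. While there is room, move neighbors of $u$ that have the weight of $u$ into $K$. This does not increase the cost.

Next, suppose that $v\in K$ is preceded by a node $v'$ of equal weight in another clique $K'$. Exchange $v$ and $v'$. Then $K$ remains a clique, since $v'$ lies between $u$ and $v$. Also, $v$ is adjacent to every $z\in K'\setminus\{v'\}$: either $z$ lies between $u$ and $v$, or $v$ lies between $v'$ and $z$. After finitely many exchanges, $K$ consists of a prefix of each weight class. The same reasoning applies to the remaining graph.

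A state records how many nodes of each weight have been packed. This determines the first unpacked node $u$. While a clique is open, the state also records its price and its current size $b<B$. There are three kinds of transition.

1. Open an empty clique and pay its price, which is one of the weights and is at least the weight of $u$.
2. Add the next node of a weight class other than that of $u$. This node must be adjacent to $u$ and weigh at most the price, and the size must remain below $B$.
3. Add $u$ and then, in order, as many of its unpacked neighbors of the same weight as fit. Close the clique.

Every path from the empty packing to the complete packing yields a solution whose cost is at most the amount paid. Some such path pays exactly the optimum. The state graph is acyclic, with $O(n^{w+1})$ states and constant out-degree. After tabulating the last neighbor of each node in each weight class, transitions take constant time. A shortest-path computation finishes the proof. □

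### 4.2. A reduction from vector selection

Take an instance of vector selection and put $w=d+1$. Define $g^j(z)=0$ for $z\notin\{1,\dots,N\}$, and $g^w\equiv0$. Set
$$P=wN,\qquad \Delta=mR\,\frac{w(w+1)}2,\qquad M=w!\,(2\Delta+R+1),$$
$$B=PM,\qquad L=(2w+1)(m+1),\qquad T=\sum_{j=1}^w j(L+4j+1)-1.$$

The nodes of each weight will form an almost periodic track. A cheap solution must cut the middle of track $j$ at a constant offset $\theta_j$, and this offset selects a vector.

Divide the integers into consecutive *cells* of $U=1+Pw(w+1)/2$ points, indexed by $\mathbb Z$. From left to right, a cell consists of *zones* $w,w-1,\dots,1$ and one final point. Zone $j$ has $jP$ points. A node placed at $x$ has the interval $[x,x+U-1]$. Thus the graph is a proper interval graph, and two nodes are adjacent exactly when their points are at distance less than $U$.

*Track $j$* has a *pile* of nodes of weight $j$ at every point of zone $j$ in the cells $-2j,\dots,L+2j$. The first $P$ piles of track $w$ are omitted. For $j<w$, the first $P$ and the last $P$ piles of track $j$ are *thin* and contain $M/(j+1)$ nodes each. All other piles of track $j$ contain $M/j$ nodes.

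For each coordinate $i=1,\dots,m$, let $c_i=(2w+1)i$ and make three modifications.

- For all $j$ and $z$, change the size of the $z$th pile of zone $j$ in cell $c_i$ by $g^j_i(z)-g^j_i(z-1)$. These changes sum to zero in each zone.
- For all $j$, remove $R$ nodes from the last pile of zone $j$ in cell $c_i-1$.
- Put $t_i$ *fillers* of weight $1$ at the final point of cell $c_i$. They belong to no track.

Every pile has at least $M/w-R>2\Delta$ nodes. Moreover,
$$n\le h(w)\,Nm^2R\qquad\text{and}\qquad T=O(w^3m) \tag{4}$$
for a computable function $h$.

A *run* of track $j$ consists of $jP$ consecutive piles. The nodes of track $j$ in any one clique lie within a run. For $0\le\theta<jP$, let $Q(j,c,\theta)$ be the run starting at the $(\theta+1)$st point of zone $j$ in cell $c$. If it contains no thin pile, its number of nodes is
$$
|Q(j,c,\theta)|=
\begin{cases}
B-g^j_i(\theta)&\text{if }c=c_i,\\
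B-R+g^j_i(\theta)&\text{if }c=c_i-1,\\
B&\text{otherwise.}
\end{cases} \tag{5}
$$
Thin piles only reduce the size, so every run has at most $B$ nodes.

**Lemma 7.** *If the vector selection instance is feasible, there is a solution of cost $T$.*

**Proof.** Let $\theta_1,\dots,\theta_{w-1}$ be feasible indices. Put $\theta_w=P-\sum_{j<w}\theta_j>0$ and $s_j=\theta_1+\dots+\theta_j$, so that $s_w=P$.

To cut track $j$ *at offset $o$ in cell $c$* means to cut it $o$ points after the start of zone $j$ in that cell. Here we count only points of zones numbered $j$, and negative offsets count backwards.

Cut track $1$ at offset $\theta_1$ in each of its cells. For $j\ge2$, cut track $j$ in cell $c$ at offset
$$
\begin{cases}
s_j&\text{for }-2j\le c\le-2j+2,\\
\theta_j&\text{for }-2j+2<c\le L+2j-2,\\
s_j-P&\text{for }L+2j-2<c\le L+2j+1.
\end{cases}
$$
The piles between consecutive cuts form one clique. This gives $L+4$ cliques of cost $1$ and, for each $j\ge2$, $L+4j+1$ cliques of cost $j$. The total cost is $T$.

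Track $w$ is covered completely. Of a track $j-1<w$, the first $s_{j-1}$ and the last $P-s_{j-1}$ piles remain. They are thin, so each has $M/j$ nodes.

The clique of track $j$ following the cut for cell $-2j+2$ is exactly $s_{j-1}$ piles short of a run. The one following the cut for cell $L+2j-2$ is exactly $P-s_{j-1}$ piles short. These two cliques start in zone $j$ of the first and the last cell of track $j-1$. They can therefore absorb the remaining piles, because the $U$ points beginning at a clique's first point include the rest of that cell.

Finally, by (5), the cliques starting in cell $c_i$ have $\sum_jg^j_i(\theta_j)\ge t_i$ free places. They absorb the fillers of that cell. □

**Lemma 8.** *If there is a solution of cost at most $T$, the vector selection instance is feasible.*

**Proof.** *Step 1: the cliques waste little.* Give a node of track $j$ the *charge* $j+1$ if its pile is thin, and $j$ otherwise. Fillers have charge $0$. Before the modifications there are $PT$ piles, each of total charge $M$. Afterwards the total charge is $BT-\Delta$.

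The *loss* of a clique of cost $j$ is $jB$ minus its total charge. We claim that it is non-negative. If the clique has no thin node of track $j$, each of its nodes has charge at most $j$. Otherwise it meets cell $-2j$ or $L+2j$. It is then too far away to meet a lower track, a filler, or a modified pile. So it lies within $jP$ piles of charge $M$ each, which proves the claim.

The losses sum to at most $BT-(BT-\Delta)=\Delta$.

*Step 2: each track has a constant offset.* Call a clique *central* if it meets one of the cells $0,\dots,L$. A central clique $K$ has no thin node. If its cost is $j$, each of its $B$ places not occupied by a node of track $j$ contributes at least $1$ to its loss.

Thus $K$ contains at least $B-\Delta$ nodes of track $j$. They lie in a run with at most $B$ nodes, so $K$ contains more than half of every pile of this run. We say that $K$ *owns* the run. Distinct cliques own disjoint runs.

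Every pile in the cells $0,\dots,L$ belongs to an owned run. Otherwise all its nodes would lie in central cliques whose cost exceeds their weight, causing a total loss greater than $\Delta$.

Consequently, for each $j$ there is a single offset $\theta_j\in\{0,\dots,jP-1\}$ such that all the runs
$$Q_{j,c}:=Q(j,c,\theta_j)\qquad(0\le c\le L)$$
are owned. Let $K_{j,c}$ be the owner of $Q_{j,c}$. Every clique meeting the cells $1,\dots,L-1$ is one of these owners, since its run lies in the cells $0,\dots,L$.

*Step 3: the offsets meet the target.* The clique $K_{k,c}$ contains a node at the last point of zone $k$ in cell $c$. By the order of the zones, it can contain fillers, or nodes of tracks below $k$, only from the cells $c-1$ and $c$. Hence, for $1\le e\le L-2$:

$(*)$ Each node of $Q_{j,e}$ lies in $K_{j,e}$, or in some $K_{k,e'}$ with $k>j$ and $e\le e'\le e+2$.

Fix $i$ and write $c=c_i$. We show by downward induction on $j$ that
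$$K_{j,e}=Q_{j,e}\qquad\text{for }c<e\le c+2j-1. \tag{6}$$
By induction, all cliques $K_{k,e'}$ occurring in $(*)$ equal their own runs; for $j=w$ there are no such cliques. Thus $Q_{j,e}\subseteq K_{j,e}$. By (5) and the spacing of the cells $c_i$, this run has exactly $B$ nodes. This proves (6).

By $(*)$ and (6), the runs $Q_{1,c},\dots,Q_{w,c}$ are contained in $K_{1,c}\cup\dots\cup K_{w,c}$. So are the fillers of cell $c$, because no clique $K_{j,c+1}$ contains a filler. Therefore
$$t_i+\sum_{j=1}^w\bigl(B-g^j_i(\theta_j)\bigr)\le wB.$$
This holds for every $i$, so $\sum_{j\le d}g^j(\theta_j)\ge t$. An offset outside $\{1,\dots,N\}$ contributes the zero vector and may be replaced by any valid index. □

### 4.3. Consequences

SETH [8] implies that there is no $\gamma>0$ for which CNF formulas with $\nu$ variables and $m$ clauses can be decided in time $2^{(1-\gamma)\nu}m^{O(1)}$. We split the variables into groups, following Pătraşcu and Williams [9].

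**Theorem 9.** *Assume SETH, and fix $w\ge3$ and $\delta>0$. With $B$ part of the input, $\mathrm{PCliq}(G,\max,B)$ on proper interval graphs with weights in $\{1,\dots,w\}$ cannot be solved in time $O(n^{w-1-\delta})$.*

**Proof.** We may assume $\delta<1$. Split the variables of a CNF formula into $d=w-1$ equal groups, adding fewer than $d$ dummy variables. For each assignment to a group, put the incidence vector of the clauses it satisfies into that group's list. Let $t$ be the all-ones vector.

This vector selection instance is feasible exactly when the formula is satisfiable. It has $R=1$ and $N=O(2^{\nu/d})$. By (4), our graph has $O(2^{\nu/d}m^2)$ nodes, and its intervals can be written down in time $2^{\nu/d}(\nu m)^{O(1)}$. By Lemmas 7 and 8, the supposed algorithm would decide satisfiability in time $2^{(1-\delta/d)\nu}m^{O(1)}$. □

For the last result we use the W[1]-hardness of *multicolored clique* [10]: given a graph with $k$ node classes, decide whether some clique meets every class, with $k$ as the parameter. We express equalities by complementary coordinates, as in [11], and pass to approximation schemes by the usual argument [12].

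**Theorem 10.** *On proper interval graphs with weights $1,\dots,w$ and with $B$ part of the input, deciding whether $\mathrm{PCliq}(G,\max,B)$ has a solution of cost at most $T$ is W[1]-hard for the parameter $w+T$. Unless FPT = W[1], the problem with unrestricted $B$ and $w$ has no efficient PTAS on proper interval graphs.*

**Proof.** Take an instance of multicolored clique with $k\ge2$. We may assume that the nodes of each class are numbered $1,\dots,R$, and that every two classes are joined by an edge. Create one list for the nodes of each class and one list for the edges between each pair of classes.

For each ordered pair $(a,b)$ of distinct classes, introduce two coordinates, both with target $R$. In these coordinates, node $r$ of class $a$ has the entries $(r,R-r)$. An edge between classes $a$ and $b$ whose end in class $a$ has number $r'$ has the entries $(R-r',r')$. All other entries are zero. Repeat vectors to make the lists equally long.

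Both targets are met exactly when $r=r'$. Hence a feasible selection exists exactly when there is a multicolored clique. By (4), $w$ and $T$ are bounded by functions of $k$, and the construction takes time $h'(k)$ times a polynomial, for a computable $h'$. Lemmas 7 and 8 give the first claim.

All costs are integers. A $(1+\varepsilon)$-approximation with $\varepsilon=1/(T+1)$ therefore decides whether the optimum is at most $T$. An efficient PTAS would do so in fixed-parameter time. □

## 5. Conclusion

The polynomial algorithm of Correa and Megow for a constant number of types depends essentially on the intervals being proper. Once nesting is allowed, two types and capacity three are NP-hard. On proper interval graphs with the max-function, the exponent $2w+1$ can be roughly halved, and SETH leaves room for a further saving of at most 2.

Our faster algorithm uses the fact that the price of a clique is one of only $w$ numbers. For arbitrary value-monotone submodular costs, the bounds on the exponent remain $w-1$ (under SETH) and $2w+1$. We leave open whether some cost function in this class requires an exponent close to $2w$.
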